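\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\def\endpf{\hfill$\blacksquare$\medskip}

\title{Exact Embedding of GARCH and Realized GARCH Models in Stationary It\^o Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that GARCH dynamics can be embedded exactly in continuous time without building the calendar into the volatility process. For every strictly stationary GARCH model with Gaussian, Student or similar symmetric innovations, we construct an It\^o local martingale whose daily returns have exactly the GARCH law. Its volatility is continuous and strictly positive, and the model is stationary and mixing under all real time shifts. We prove the corresponding result for the realized GARCH model driven by integrated volatility and jump variation. Both follow from a general embedding theorem for regenerative sequences, which also shows that a continuous stationary model can reproduce the daily returns of any centered L\'evy jump-diffusion. In the other direction, we prove that the realized GARCH recursion cannot be the forecast given all intra-day prices in such a model unless volatility is constant.
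\end{abstract}

\section{Introduction}\label{SEC-1}

Daily financial data are commonly described by GARCH models \citep{engle82,bollerslev86} and by their versions with realized measures \citep{englegallo06,hansen12}. High-frequency statistics and derivative pricing describe the same prices by It\^o processes, often with stationary volatility. This raises a basic question of consistency: can a stationary It\^o model, observed once a day, be a GARCH model?

Earlier work gives up either exactness or stationarity. The diffusion of \citet{nelson90a} and the COGARCH process of \citet{klm04} are time-homogeneous, and they arise as limits of GARCH models with changing parameters \citep{kv09}. Such a limit need not preserve statistical information \citep{wang02}. \citet{dw96} found time-homogeneous models whose returns are weak GARCH in the sense of \citet{dn93}; see also \citet{al18}. Weak GARCH specifies best linear predictors only, and not the law of the returns. \citet{yao26} recently proposed a time-homogeneous analogue of realized GARCH, aimed at forecasting.

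A second line of work obtains exact daily recursions by letting the dynamics change at integer times. \citet{kt98} held volatility constant within each day. \citet{kw16} introduced the GARCH-It\^o model, in which it moves during the day. The realized GARCH-It\^o model of \citet{song21}, which is our starting point, has a conditional daily integrated volatility that is an exact autoregression on past integrated volatilities and jump variations. \citet{song26} gave a network version. All of these models contain a clock, through coefficients that depend on $t-\lceil t-1\rceil$. The recursion is obtained for days that begin at one distinguished hour, and the volatility is not stationary in continuous time. To our knowledge, it has not been known whether the clock can be avoided, even for the Gaussian ARCH(1) model.

In this paper, we remove the clock. First, we show that strictly stationary GARCH models of every order, with the usual symmetric innovations, are exactly the daily returns of stationary It\^o models with continuous prices and continuous, strictly positive volatility. The whole law of the return sequence is matched, at whatever hour the day is taken to begin. Second, we prove the same for the daily integrated volatilities and jumps of the realized GARCH model. Third, we derive both results from a general theorem on regenerative sequences. We also identify what does require a clock. \citet{song21} obtained their recursion as the conditional expectation given the whole intra-day history, and in a stationary model this property forces constant volatility.

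The construction delivers each daily value by a short burst of trading. The timing of the bursts is reset at random moments, and this destroys the clock. Each reset disturbs a few daily values, and the main difficulty is to cancel these disturbances exactly. We choose the moments by a proportional betting rule, in the spirit of \citet{kelly56}, so that a reset changes the likelihood of every possible data set by a uniformly small amount. The remaining error is removed by a triangular system of corrections. We also use Skorokhod's two-point randomization and the regeneration method for chains with infinite memory \citep{berbee87,cff02}. The goal is akin to that of \citet{fwy00}, who built non-Brownian processes with prescribed Brownian marginals.

The rest of the paper proceeds as follows. Section \ref{SEC-2} defines the models and records two obstructions. Section \ref{SEC-3} states the embedding theorems. Section \ref{SEC-4} constructs the price process, and Section \ref{SEC-5} concludes. Proofs are given in the Appendix.

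\section{Stationary It\^o models and daily GARCH models}\label{SEC-2}

\begin{definition}\label{def:ito}
A log price $X_t$, $t\in\RR$, obeys a \emph{stationary It\^o model} if
\[
dX_t=\sigma_t\,dB_t+dX^J_t,
\]
where $B$ is a Brownian motion, $\sigma$ is adapted, continuous and strictly positive, $X^J$ is an adapted step process with finitely many jumps in bounded intervals, and the joint law of $\sigma$ and the increments of $X$ is invariant and mixing under the group of real time shifts.
\end{definition}

Let $\FF_t$ be the augmented filtration generated by the increments of $X$ up to time $t$. The daily return, integrated volatility and jump variation are
\[
r_n=X_n-X_{n-1},\qquad IV_n=\int_{n-1}^n\sigma_t^2\,dt,\qquad JV_n=\sum_{n-1<t\le n}(X_t-X_{t-})^2 .
\]
We write $\ell_n$ for the list of jump sizes in $(n-1,n]$, in order of occurrence.

\begin{definition}\label{def:garch}
Let $\omega>0$ and $\alpha_i,\beta_i,\gamma_i\ge0$, and consider
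\begin{equation}\label{eq:h}
h_n=\omega+\sum_{i=1}^p\left(\gamma_ih_{n-i}+\alpha_iy_{n-i}+\beta_iJV_{n-i}\right),\qquad y_n=h_n\xi_n .
\end{equation}
\begin{enumerate}
\item[(I)] In the \emph{GARCH model}, $r_n=\sqrt{h_n}\,z_n$ with i.i.d.\ innovations $z_n$. Here $\xi_n=z_n^2$, $y_n=r_n^2$ and $JV_n=0$.
\item[(II)] In the \emph{realized GARCH model}, $IV_n=y_n$ with i.i.d.\ innovations $\xi_n>0$. The lists $\ell_n$ are i.i.d.\ and independent of the innovations. Each has a Poisson number of entries, with mean $\lambda\ge0$. The entries are i.i.d.\ with a law $\Lambda$ that has finite variance and no atom at zero, and $JV_n$ is the sum of their squares.
\end{enumerate}
\end{definition}

Coefficients may vanish, so all orders $(p,q)$ are included. For $p=1$, the recursion in (II) is that of \citet[Proposition 1]{song21}, and the multiplicative innovation is as in \citet{englegallo06}.

The following proposition shows what an embedding cannot do.

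\begin{proposition}\label{prop:no}
Let $X$ obey a stationary It\^o model.
\begin{enumerate}
\item[(a)] Suppose that $E[IV_1+JV_1]<\infty$ and that $h_n=E[IV_n\mid\FF_{n-1}]$ satisfies
\[
h_n=\omega+\gamma h_{n-1}+\alpha IV_{n-1}+\beta JV_{n-1}
\]
with $\omega>0$ and $\alpha,\beta,\gamma\ge0$. Then $\sigma$ is constant.
\item[(b)] If $X^J=0$ and $\sigma$ is independent of $B$, then $(r_n)$ is not a Gaussian GARCH(1,1) process with $\alpha_1>0$.
\end{enumerate}
\end{proposition}

By (a), the realized GARCH recursion can describe the forecast given daily data, which is how the discrete-time model is defined, but not the forecast given all prices. By (b), an embedding of Gaussian GARCH needs dependence between the volatility and the price shocks, although the daily model is symmetric.

\section{Exact embedding}\label{SEC-3}

\subsection{GARCH and realized GARCH models}

Let $\bA_n$ be the $p\times p$ matrix with first column $(\gamma_k+\alpha_k\xi_n)_{k\le p}$, ones on the superdiagonal, and zeros elsewhere. We use the $\ell^1$ norm for vectors and the induced norm for matrices.

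\begin{assumption}\label{ass:garch}
~
\begin{enumerate}
\item[(a)] The innovation has a continuous, strictly positive density $g$, which is even on $\RR$ in case (I) and is defined on $(0,\infty)$ in case (II). Moreover $E[\xi_n]=1$, and $x^{-c}g(x)$ is nonincreasing on $(0,\infty)$ for some $c\ge0$.
\item[(b)] $E\log\|\bA_N\cdots\bA_1\|<0$ for some $N$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (a) covers Gaussian, Student and generalized error innovations in case (I), and gamma and Weibull innovations in case (II). Part (b) is the usual condition for a strictly stationary solution \citep{nelson90b,bp92}. For $p=1$ it reads $E\log(\gamma_1+\alpha_1\xi_1)<0$, which includes the integrated model. No parameter is required to be small.
\end{remark}

\begin{theorem}\label{thm:garch}
For every GARCH model satisfying Assumption \ref{ass:garch}, there is a stationary It\^o model $dX_t=\sigma_t\,dB_t$ such that $(X_n-X_{n-1})_{n\in\mathbb Z}$ has the law of the stationary GARCH process. The variance $\sigma^2$ is itself an It\^o process, and $X$ has martingale increments whenever $E|r_1|<\infty$.
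\end{theorem}

\begin{theorem}\label{thm:rgarch}
For every realized GARCH model satisfying Assumption \ref{ass:garch}, there is a stationary It\^o model such that $(IV_n,\ell_n)_{n\in\mathbb Z}$ has the law of the stationary realized GARCH process. The paths of $\sigma$ are infinitely differentiable, and $B$ is independent of $(\sigma,X^J)$.
\end{theorem}

\begin{remark}
By stationarity, the same laws hold on the grid $s+\mathbb Z$ for every real $s$. In Theorem \ref{thm:rgarch} with gamma innovations, the exact conditional log-likelihood of the daily data for the coefficients in \eqref{eq:h} is, up to constants, $-\sum_n\{\log h_n+IV_n/h_n\}$. This is the quasi-likelihood of \citet{song21}, evaluated at the true daily variations.
\end{remark}

\subsection{Regenerative daily models}\label{SEC-3.2}

We call one day's data a \emph{letter} and denote the set of letters by $S$.
\begin{enumerate}
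\item[(I)] $S=\RR$, with Lebesgue measure. A letter is a return.
\item[(II)] $S=(0,\infty)\times\bigsqcup_{k\ge0}(\operatorname{supp}\Lambda)^k$, with the measure $dy\otimes\sum_k\Lambda^{\otimes k}$. A letter is an integrated volatility together with a list of jumps. For a model without jumps we keep only $k=0$.
\end{enumerate}
A \emph{word} is an element of $\bigsqcup_{n\ge1}S^n$. For a finite signed measure $F$ on words, $F_n$ is its restriction to $S^n$ and $|F|$ is its variation measure. We identify measures with their densities. The product $FF'$ is the image of $F\otimes F'$ under concatenation, where $F'$ may also be a measure on infinite sequences. All products and powers of measures below have this meaning.

In case (I), $F$ is \emph{fair} if each $|F_n|$ has finite first moments and
\[
\int x_k\,\varphi(x_1,\dots,x_{k-1})\,F_n(dx)=0
\]
for all $k\le n$ and all bounded measurable $\varphi$. For a probability, this says that given the length of the word, its letters are martingale differences. We call $F$ \emph{regular} if it has a continuous density and, in case (I), is fair. Linear combinations and products of regular measures are regular.

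We say that a law on $S^{\mathbb N}$ \emph{generates} a stationary law $\mu$ if the Ces\`aro averages of its shifts converge weakly to $\mu$.

\begin{assumption}\label{ass:reg}
There is a regular probability $C$ on words, with finite mean length and a strictly positive density on every $S^n$, such that $Q=CCC\cdots$ generates $\mu$.
\end{assumption}

\begin{theorem}\label{thm:general}
Let $\mu$ satisfy Assumption \ref{ass:reg}.
\begin{enumerate}
\item[(I)] There is a stationary It\^o model $dX_t=\sigma_t\,dB_t$ in which $(r_n)$ has law $\mu$ and $\sigma^2$ is an It\^o process. It has martingale increments if $E|r_1|<\infty$.
\item[(II)] There is a stationary It\^o model in which $(IV_n,\ell_n)$ has law $\mu$, the paths of $\sigma$ are infinitely differentiable, and $B$ is independent of $(\sigma,X^J)$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:garch} and \ref{thm:rgarch} follow from Theorem \ref{thm:general} and the next proposition.

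\begin{proposition}\label{prop:reg}
Under Assumption \ref{ass:garch}, the stationary GARCH and realized GARCH laws satisfy Assumption \ref{ass:reg}.
\end{proposition}

For i.i.d.\ letters with density $g$ we may take $C=\sum_{n\ge1}2^{-n}g^n$, which gives the following.

\begin{corollary}\label{cor:iid}
Let $g$ be a continuous, strictly positive probability density on $\RR$ with a finite first moment. There is a stationary It\^o model with continuous paths and martingale increments whose daily returns are i.i.d.\ with density $g$ if and only if $g$ has mean zero.
\end{corollary}

\begin{remark}
The corollary applies to the unit increment of every centered L\'evy process with a nonzero Gaussian part. Thus even an infinite record of daily returns from such a process cannot show that it jumps, if stationary stochastic volatility is an admissible alternative. This contrasts with the case in which the observed process is itself Markov \citep{as02}. \citet{cop14} found empirically that bursts of volatility are mistaken for jumps at low frequencies, and the corollary shows that the imitation can be exact.
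\end{remark}

\section{Construction of the price process}\label{SEC-4}

Fix a continuous probability density $\psi$ on $S$ with compact support. In case (I) it is even, and in case (II) it is carried by letters with an empty list. Let $Z$ denote a variable with law $\psi$. In case (II), scaling $Z$ or adding it to a letter acts on the volatility coordinate.

\subsection{Bursts}\label{SEC-4.1}

A \emph{burst} delivers one letter during a given open time interval. We describe it on $(0,1)$; other intervals are obtained by a linear change of time.

In case (II), to deliver $(y,\ell)$ we add $y\,b(t)$ to $\sigma_t^2$. Here $b$ is a fixed smooth probability density on $\RR$ that is positive exactly on $(0,1)$. The jumps in $\ell$ are placed, in order, at the order statistics of independent uniform times.

In case (I), the letter has a prescribed centered law with compact support, which may depend on letters already delivered. Such a law is a measurable mixture of centered laws on at most two points \citep[Lemma 14.4]{kallenberg02}. At the start of the burst we draw the two points $a<0<a'$. The laws we use have densities, so the one-point case does not occur. With a new independent Brownian motion $W$, let
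\[
dp_s=p_s(1-p_s)\,dW_s,\qquad p_0=\frac{-a}{a'-a},\qquad s(t)=\frac{t^2}{1-t}.
\]
The burst is the bounded martingale $a+(a'-a)p_{s(t)}$, which starts at zero. Since $p$ converges and has finite quadratic variation, its limit is $0$ or $1$. Hence the burst ends with the required law. Its variance rate is
\begin{equation}\label{eq:rate}
(a'-a)^2\,p_{s(t)}^2(1-p_{s(t)})^2\,s'(t).
\end{equation}
By It\^o's formula, $d\log\{p_s/(1-p_s)\}=dW_s+(p_s-\frac12)\,ds$, so $p_s(1-p_s)$ decays exponentially in $s$. Therefore \eqref{eq:rate} is positive on $(0,1)$ and tends to zero at both ends. Its own drift and diffusion coefficients are $O\{p_{s(t)}^2(1-p_{s(t)})^2(1-t)^{-4}\}$, and hence pathwise bounded. Extended by zero, \eqref{eq:rate} is thus a continuous It\^o process on $\RR$.

\subsection{Pieces and bridges}\label{SEC-4.2}

A \emph{type} is a triple $\tau=(f,\eta,\delta)$, where $f$ is a regular probability with compact support in some $S^n$ and $\eta,\delta\in(0,1)$. We call $n$ its length. A \emph{piece} of type $\tau$ starting at time $t$ occupies $[t,t+n+3]$ and consists of two independent families of bursts.
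\begin{itemize}
\item The \emph{main bursts}, on $(t+k,\,t+k+\delta)$ for $1\le k\le n+2$, deliver in turn the letters of a word with law $\psi f\psi$.
\item The \emph{small bursts}, on $(t+k/4,\,t+k/4+1/2)$ for $0\le k\le4n+10$, deliver independent copies of $\eta Z$.
\end{itemize}
The next piece starts at $t'=t+n+4+U$, where $U$ is uniform on $(0,1)$. The two pieces are joined by a \emph{bridge} on $[t+n+2,\,t'+1]$. We cut this interval into 16 equal parts, and each union of two adjacent parts carries a burst that delivers an independent copy of $Z$.

The types are drawn independently from a probability $(w_\tau)$ on a countable set. The variables $U$ are independent of each other and of the types. Contributions of overlapping bursts are added. The intervals of the small bursts and bridge bursts cover the time axis, so the volatility is strictly positive.

\subsection{The daily data}\label{SEC-4.3}

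The \emph{phase} of a piece starting at $t$ is $u=\lceil t\rceil-t$. If the first phase is uniform, then the phases are i.i.d.\ uniform and independent of the types. A piece meets the $n+4$ days
\[
[t+u+k-1,\;t+u+k],\qquad k=0,\dots,n+3 .
\]
Each of the days $1,\dots,n+2$ contains a whole small burst. If $u>\delta$, then day $k$ contains the whole $k$th main burst.

Let $u$ and $v$ be the phases of two successive pieces. They determine $U$. The number of days between the last day of the first piece and day $0$ of the second is $U+v-u$, which equals $1$ if $v>u$ and $0$ if $v<u$. The bridge meets only the last two days of the first piece, the middle day if there is one, and the first two days of the second piece. All of these except the outermost two lie inside the bridge, so each of them contains a whole bridge burst.

We count the first whole bridge burst in day $0$ of a piece, and the first in its day $n+3$, as belonging to that piece. The very first piece receives an extra copy of $Z$ on its day $0$. Let $\Pi_\tau^u$ be the law on $S^{n+4}$ of the resulting daily contributions of a piece of type $\tau$ and phase $u$. For $u>\delta$ and small $\eta$, it is close to $\psi^2f\psi^2$.

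The rest of the bridge joins two words, each of at least two letters, in the following way. It concatenates them, inserting an independent copy of $Z$ if $v>u$. It then adds an independent vector $\Xi_{uv}$ to the four or five letters at the junction. This vector is bounded uniformly in $u$ and $v$. It is fair in case (I) and nonnegative in case (II). We denote the resulting bilinear, positive, mass-preserving operation on measures by $\circ_{uv}$, and put
\[
J_{uv}=\psi^2\circ_{uv}\psi^2,\qquad\text{so that}\qquad F\psi^2\circ_{uv}\psi^2F'=FJ_{uv}F'.
\]
The two junctions of a piece act on different letters, so no brackets are needed in repeated products. The law $\nu_u$ of the daily sequence that starts with a piece of phase $u$ satisfies
\begin{equation}\label{eq:nu}
\nu_u=\int_0^1\Pi^u\circ_{uv}\nu_v\,dv,\qquad \Pi^u=\sum_\tau w_\tau\Pi^u_\tau .
\end{equation}
The main step toward Theorem \ref{thm:general} is the choice of $(w_\tau)$.

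\begin{proposition}\label{prop:main}
Under Assumption \ref{ass:reg}, there is a probability $(w_\tau)$ on countably many types, with finite mean length, such that $\int_0^1\nu_u\,du$ generates $\mu$.
\end{proposition}

\section{Conclusion}\label{SEC-5}

We have shown that GARCH and realized GARCH models are exact descriptions of the daily data of stationary It\^o models. The clock in GARCH-It\^o models is therefore not needed for the law of the daily data. It is needed if the realized GARCH recursion is to remain the optimal forecast given intra-day prices.

Several questions remain. Our results are existence theorems. The constructed volatility is concentrated in bursts, and we do not propose it as a model of intra-day data. We do not know whether a GARCH model has an embedding with volatility bounded away from zero. Also, Assumption \ref{ass:reg} requires fairness given the length of a word, which we verify for GARCH by symmetry. Asymmetric GARCH models, and the realized GARCH model of \citet{hansen12} with its leverage function, are not covered.

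\appendix
\section{Appendix}

Throughout, $K$ denotes a finite constant that may change from line to line.

\subsection{Proof of Proposition \ref{prop:no}}

(a) Taking expectations gives $\alpha+\gamma<1$. By stationarity the recursion holds with $n$ replaced by any real $t$. Hence
\[
E[IV_t\mid\FF_{t-1}]=\frac{\omega}{1-\gamma}+\sum_{j\ge1}\gamma^{j-1}(\alpha IV_{t-j}+\beta JV_{t-j}).
\]
Define a stationary, adapted signed random measure by
\[
m(s,t]=\int_s^t\Big\{\sigma_u^2-\frac{\omega}{1-\gamma}-\alpha\sum_{j\ge1}\gamma^{j-1}\sigma^2_{u-j}\Big\}du-\beta\sum_{j\ge1}\gamma^{j-1}\sum_{s-j<u\le t-j}(X_u-X_{u-})^2 .
\]
Then $E[m(t,t+1]\mid\FF_t]=0$ for every $t$. Fix $s<t$. Since
\[
m(s+1,t+1]-m(s,t]=m(t,t+1]-m(s,s+1],
\]
the sequence $N_n=E[m(s+n,t+n]\mid\FF_{s+n}]$ is a martingale. It is stationary and bounded in $L_1$, so it converges and its increments vanish. By mixing, $N_0$ equals its mean $(t-s)E\,m(0,1]=0$.

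Thus $t\mapsto m(s,t]$ is a martingale of finite variation. It is predictable, because its jumps are known one day in advance. It therefore vanishes. Its absolutely continuous part gives $\sigma_t^2=\omega+(\alpha+\gamma)\sigma_{t-1}^2$, and stationarity yields $\sigma_t^2=\omega/(1-\alpha-\gamma)$.

(b) Given $\sigma$, the returns are independent centered Gaussian variables. So the conditional density of $(r_1,r_2)$ given the earlier returns has a version that is nonincreasing in $|r_1|$. Under the GARCH model this density is $\phi_{h_1}(r_1)\,\phi_{\omega+\gamma_1h_1+\alpha_1r_1^2}(r_2)$, where $\phi_h$ is the $N(0,h)$ density. For large $|r_2|$ it is larger near $r_1=1$ than near $r_1=0$, a contradiction.
\endpf

\subsection{Proof of Proposition \ref{prop:reg}}

Write \eqref{eq:h} in terms of a state $V_n\in[0,\infty)^p$:
\[
h_n=\omega+V_{n-1,1},\qquad V_{n,k}=V_{n-1,k+1}+\gamma_kh_n+\alpha_ky_n+\beta_kJV_n,\qquad V_{n,p+1}=0 .
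\]
Then $V_n=\bA_nV_{n-1}+\mathbf b_n$, where the pairs $(\bA_n,\mathbf b_n)$ are i.i.d., nonnegative and integrable. Let $Q$ be the law of the letters $x_1,x_2,\dots$ when $V_0=0$.

By Assumption \ref{ass:garch}(b) and integrability, $E\|\bA_N\cdots\bA_1\|^s<1$ for some $s\in(0,1]$. Hence
\begin{equation}\label{eq:contract}
E\|\bA_j\cdots\bA_1\|^s\le K\rho^{2j}\qquad\text{for some }\rho\in(0,1).
\end{equation}
With common innovations, the difference between $V_n$ and the stationary state tends to zero. So $Q$ generates the stationary law. It remains to find a suitable $C$ with $Q=CQ$.

\emph{Step 1: regeneration.} Let $q_h$ be the density of a letter when $h_n=h$. Assumption \ref{ass:garch}(a) gives
\[
q_h\ge(h'/h)^{1+c}q_{h'}\ge e^{-(1+c)(h-h')/\omega}q_{h'}\qquad\text{for }h\ge h'\ge\omega .
\]
Let $\bD$ be the matrix $\bA_n$ with $\xi_n$ replaced by zero. Since $0\le\bD\le\bA_n$ entrywise, \eqref{eq:contract} gives $\|\bD^j\|\le K\rho^j$. Fix $n$, and let $h'_j$ be the value produced by the recursion when it starts from the zero state and reads the letters $x_{n+1},\dots,x_{n+j-1}$. Then $h_{n+j}-h_j'=(\bD^{j-1}V_n)_1$, and so
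\[
q_{h_{n+j}}\ge\theta_j(V_n)\,q_{h'_j},\qquad \theta_j(v)=\exp\{-(1+c)(\bD^{j-1}v)_1/\omega\}.
\]
The product $\theta(v)=\prod_j\theta_j(v)$ is continuous and positive.

Using independent randomization, we run \emph{attempts} along a sequence with law $Q$. At each time $n\ge1$ at which no attempt is alive, a fair coin decides whether one starts. An attempt that started at $n$ and is still alive survives time $n+j$ with probability
\[
\theta_j(V_n)\,q_{h_j'}(x_{n+j})\big/q_{h_{n+j}}(x_{n+j}).
\]
Given the history up to its start, the probability that it survives $j$ steps with letters in a set $\mathcal E\subset S^j$ is $\theta_1(V_n)\cdots\theta_j(V_n)$ times the $Q$-probability of $\mathcal E$. So it survives forever with probability $\theta(V_n)$, and in that event the later letters have law $Q$.

Let $T$ be the starting time of the attempt that survives forever. Step 2 shows that $ET<\infty$. The law $C$ of $(x_1,\dots,x_T)$ then satisfies $Q=CQ$. Its density on $S^n$ is
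\[
\tfrac12\,\theta(V_n)\,\pi_n(x)\prod_{k=1}^nq_{h_k}(x_k),
\]
where $\pi_n(x)$ is the conditional probability, given the letters, that no earlier attempt is alive at time $n$. The function $\pi_n$ is a polynomial in the survival probabilities, and $\pi_n\ge2^{1-n}$. Hence the density is continuous and strictly positive. In case (I) it is even in each coordinate and has finite first moments, so $C$ is fair.

\emph{Step 2: finite mean.} Define $\Phi\ge0$ by $\Phi(v)^2=\sum_{j\ge0}\rho^{-j}E\|\bA_j\cdots\bA_1v\|^s$. Then $\|v\|^s\le\Phi(v)^2\le K\|v\|^s$, and subadditivity gives
\[
E[\Phi(V_{n+1})^2\mid V_n]\le\rho\,\Phi(V_n)^2+K .
\]
By Jensen's inequality, $\Phi(V_n)$ has drift at most $-1$ outside a bounded set $\mathcal K$. So the mean time to reach $\mathcal K$ from $v$ is at most $\Phi(v)$. Also $\sup_jE\,\Phi(V_j)^2\le K$ for initial states in $\mathcal K$. These facts remain true when we also condition on past coins and survival decisions.

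Divide time into rounds. A round begins at a time $k\ge1$ with $V_k\in\mathcal K$. It is won if an attempt is alive at $k$, or starts at $k$, and survives forever. It is lost when that attempt dies, or at time $k+1$ if there is none. The next round begins at the first visit to $\mathcal K$ at or after the loss.

An attempt that started at $n\le k$ survives time $k+j$ with conditional probability $\theta_j(\bD^{k-n}V_n)\ge\theta_j(V_k)$, because $\bD^{k-n}V_n\le V_k$. Hence each round is won with conditional probability at least $\frac12\inf_{\mathcal K}\theta>0$, and it is lost at time $k+j$ with conditional probability at most $K\rho^j$. By the Cauchy--Schwarz inequality, the conditional mean time to the next round, counted as zero on a win, is at most
\[
\sum_{j\ge1}E\big[\{j+\Phi(V_{k+j})\}\mathbf 1\{\text{lost at }k+j\}\big]\le K\sum_{j\ge1}(j\rho^j+\rho^{j/2})<\infty .
\]
The number of rounds has a geometric tail, and $T$ is at most the starting time of the winning round. Therefore $ET<\infty$.
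\endpf

\subsection{Proof of Proposition \ref{prop:main}}

Call $F$ \emph{neutral} if it is a regular probability on words with finite mean length and $FQ=Q$. The measure $C$ is neutral, and so are products and finite mixtures of neutral measures. If $F$ is neutral, then
\begin{equation}\label{eq:unique}
Q\text{ is the only probability }\zeta\text{ on }S^{\mathbb N}\text{ with }F\zeta=\zeta,
\end{equation}
because $F^n\zeta$ and $F^nQ$ agree on the first $n$ letters.

The first lemma hides the junctions between two neutral words.

\begin{lemma}\label{lem:hide}
For every $\epsilon\in(0,1)$ there are neutral measures $A$ and $G$, each bounded below by a positive multiple of $C$, such that for all $u,v$,
\[
|AJ_{uv}G-ACG|\le\epsilon\,(CG+2ACG).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:hide}.}
Each $J_{uv}$ is the convolution of $\psi^4$ or $\psi^5$ with the law of $\Xi_{uv}$. These measures are regular. Their densities are uniformly bounded, equicontinuous and supported in one compact set, on which $C$ is bounded below. By the Arzel\`a--Ascoli theorem, there are $J_1,\dots,J_m$ among them such that every $J_{uv}$ satisfies
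\begin{equation}\label{eq:net}
|J_{uv}-J_i|\le\epsilon\,C\qquad\text{for some }i .
\end{equation}
Choose $w>0$ with $w\sum_iJ_i\le C/2$. Then $C=(1-mw)J_0+w\sum_{i=1}^mJ_i$ for a regular probability $J_0$. Let $a_1,a_2,\dots$ be i.i.d.\ labels in $\{0,\dots,m\}$ with these weights, so that $E[J_{a_k}]=C$. Put $l_i(a)=w^{-1}\mathbf 1\{a=i\}$ for $1\le i\le m$.

\emph{The betting rule.} Consider the $2m$ accounts
\[
W_k^{i,\pm}=\epsilon+\sum_{j\le k}t_j\big[\epsilon\pm\{l_i(a_j)-1\}\big],\qquad t_k=\kappa\min_{i,\pm}W_{k-1}^{i,\pm},\qquad\kappa=\frac{\epsilon w^2}{4}.
\]
The term in square brackets has mean $\epsilon$ and absolute value at most $1/w$. So no account changes by more than half of its value in one step, and all accounts stay positive. For one account $W$, put $s=t_k/W_{k-1}\le\kappa$. The inequality $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$ gives
\[
E\big[W_k^{-1}\mid a_1,\dots,a_{k-1}\big]\le W_{k-1}^{-1}\Big(1-\epsilon s+\frac{2s^2}{w^2}\Big)\le W_{k-1}^{-1}\Big(1-\frac{\epsilon s}{2}\Big).
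\]
Let $\Sigma_k$ be the sum of the reciprocals of the accounts. The smallest account has $s=\kappa$ and contributes at least $\Sigma_{k-1}/(2m)$. With $\theta=\epsilon\kappa/(8m)$ we obtain $E\,\Sigma_k\le(1-2\theta)^k\Sigma_0$. Since $1/t_k\le\Sigma_{k-1}/\kappa$, Markov's inequality gives
\[
\Pr\{t_k(1-\theta)^k<1\}\le K\Big(\frac{1-2\theta}{1-\theta}\Big)^k .
\]
Hence the first $k$ with $\sum_{j\le k}t_j(1-\theta)^j\ge1$ is a stopping time $T$ with finite mean. Lower the stake $t_T$ so that equality holds, and set all later stakes to zero. Each $t_k$ is still a function of $a_1,\dots,a_{k-1}$, and the accounts are still positive. Thus the weights $\pi_k=t_k(1-\theta)^k$ sum to one almost surely, and for all $i$, all $n$ and all label sequences,
\begin{equation}\label{eq:accounts}
\Big|\sum_{k<n}t_k\{l_i(a_k)-1\}\Big|\le\epsilon\Big(1+\sum_{k<n}t_k\Big).
\end{equation}

\emph{The two words.} Define
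\[
A=C\sum_{k\ge1}E\big[\pi_kJ_{a_1}\cdots J_{a_{k-1}}\big],\qquad G=\sum_{j\ge1}\theta(1-\theta)^{j-1}C^j,
\]
where an empty product is the identity. Only finitely many terms contribute to each length, so $A$ and $G$ are regular. We have $A\ge\pi_1C$ with $\pi_1>0$, and $G\ge\theta C$. Clearly $G$ is neutral. By Wald's identity $A$ has finite mean length. Since $Q=E[J_{a_k}J_{a_{k+1}}\cdots]$ for each $k$,
\[
AQ=C\,E\Big[\sum_k\pi_k\,J_{a_1}J_{a_2}\cdots\Big]=CQ=Q .
\]
So $A$ is neutral too.

Now use $J_i=E[l_i(a_k)J_{a_k}]$ and collect the terms with $n=k+j$ labels:
\[
AJ_iG=C\sum_{n\ge1}\theta(1-\theta)^{n-1}E\Big[\Big\{\sum_{k<n}t_k\,l_i(a_k)\Big\}J_{a_1}\cdots J_{a_n}\Big].
\]
The same formula with $l_i$ replaced by $1$ gives $ACG$. With the whole sum in braces replaced by $1$, it gives $CG$. So \eqref{eq:accounts} yields $|AJ_iG-ACG|\le\epsilon(CG+ACG)$, and \eqref{eq:net} completes the proof.
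\endpf

\begin{lemma}\label{lem:dec}
A finite regular measure $F$ on $S^n$ with a strictly positive density is a countable sum of nonnegative regular measures with compact support.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:dec}.}
In case (II), use a continuous partition of unity. In case (I), normalize $F$ and generate its letters in turn. For each letter, use a new uniform variable to select a centered two-point law given the earlier letters, as in Section \ref{SEC-4.1}, and then draw from that law. Given the $n$ uniform variables, the word has a fair law with finite support. So $F$ is a mixture of such laws. Keeping those carried by a large cube gives a fair measure $F'\le F$ with compact support and at least half of the mass of $F$.

Let $F''$ be the convolution of $F'$ with the law of $n$ independent copies of $\eta Z$. It is regular and has compact support. Since the density of $F$ is continuous and positive, $F''\le2F$ for small $\eta$. Then $F-F''/4$ again satisfies the hypothesis and has at most $7/8$ of the mass of $F$. Repeating this step proves the lemma.
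\endpf

\begin{lemma}\label{lem:approx}
There are a finite measure $\chi\ge\psi$ on $S$ and a constant $K_0$ with the following properties.
\begin{enumerate}
\item[(a)] $\chi^2\circ_{uv}\chi^2\le K_0C$ for all $u,v$.
\item[(b)] For every $\epsilon_0>0$ and every regular probability $f$ with compact support in some $S^n$, there is a type $\tau=(f,\eta,\delta)$ such that each $\Pi_\tau^u$ is regular with compact support and
\[
|\Pi_\tau^u-\psi^2f\psi^2|\le a_\tau(u)\,\chi^2C\chi^2,
\]
where $a_\tau$ is bounded and $\int_0^1a_\tau(u)\,du\le\epsilon_0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:approx}.}
(a) Take continuous functions $\psi=\chi_1\le\chi_2\le\cdots$ with compact support such that the sets $\{\chi_k>0\}$ exhaust $S$. The measures $\chi_k^2\circ_{uv}\chi_k^2$ have bounded densities and compact supports, uniformly in $u,v$. So they are at most $K_kC$ for constants $K_k$. Let $\chi=\sum_kc_k\chi_k$, where $c_1=1$, $c_k>0$ and $\sum_kc_k(1+K_k+\int\chi_k)<\infty$. Expanding $\chi^2\circ_{uv}\chi^2$ and grouping the terms by their largest index gives (a), with $K_0=4(\sum_kc_k)^3\sum_kc_kK_k$. Note that the density of $\chi^2C\chi^2$ is bounded away from zero on compact subsets of $S^{n+4}$.

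(b) Each of the $n+4$ days contains its own independent summand $Z$ or $\eta Z$. In case (I), $\Pi_\tau^u$ is therefore the convolution of a fixed continuous density of compact support with the law of a bounded vector. It is fair, because it is the law of the increments of a bounded martingale.

In case (II), the daily lists arise from the lists of the main bursts by cutting and regrouping, in one of finitely many patterns. Given the lengths of the lists, the pattern is independent of everything else, and each pattern preserves the product measure of the jump sizes. The density of $\Pi^u_\tau$ is thus a finite sum of terms, each a probability times an integral of $\psi f\psi$, over its volatility coordinates, against a mixture of translates of the joint density of the summands.

In both cases $\Pi_\tau^u$ is regular. Its density is bounded by a constant, and vanishes outside a compact set, that depend only on $f$ and $\eta$. So the required inequality holds for all $u$ and $\delta$ with a constant $K(f,\eta)$ in place of $a_\tau(u)$.

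For $u>\delta$, $\Pi_\tau^u$ is the convolution of $\psi^2f\psi^2$ with the law of a vector whose entries are at most $K\eta$ in absolute value. By uniform continuity, we can choose $\eta$, independently of $\delta$, so that the inequality holds with $a_\tau(u)=\epsilon_0/2$ for all $u>\delta$. Then choose $\delta$ with $\delta K(f,\eta)\le\epsilon_0/2$.
\endpf

\noindent\textbf{Proof of Proposition \ref{prop:main}.}

\emph{Step 1: a norm.} Take $A$ and $G$ from Lemma \ref{lem:hide} with $\epsilon=2^{-29}$. Let
\[
R=\sum_{k\ge1}p_k\Big(\frac{A+G+C}{3}\Big)^k,\qquad p_k=\frac{k^{-3}}{\sum_{j\ge1}j^{-3}} .
\]
This measure is neutral and has a strictly positive density. Let $\|F\|$ be the least constant $c$ with $|F|\le cR$. Since $\sum_jp_jp_{k-j}\le2\sum_{j\le k/2}p_jp_{k-j}\le16p_k$, we have $R^2\le16R$. Also $p_1>3/4$. Hence
\begin{equation}\label{eq:norm}
\|FF'\|\le16\,\|F\|\,\|F'\|,\qquad\|A\|,\ \|G\|,\ \|C\|\le4,
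\end{equation}
and Lemma \ref{lem:hide} gives
\begin{equation}\label{eq:hide}
\|AJ_{uv}G-ACG\|\le2^{-29}(2^8+2^{15})\le2^{-13}.
\end{equation}
By dominated convergence, a series or integral of regular measures is regular when their norms are summable or integrable. Fix $\epsilon_0>0$ so small that
\begin{equation}\label{eq:eps}
2\epsilon_0\,\chi(S)^4<1,\qquad\sum_{j\ge1}(2\epsilon_0)^jK_0^{j+1}64^{2j+3}\le2^{-13}.
\end{equation}

\emph{Step 2: the error made by a given core.} The pieces will deliver words with law $GMA$, for a core $M$ to be determined. Suppose that $M$ is regular and that for each $k$, either $M_k=0$ or $R_k/2\le M_k\le2R_k$. If $M_k\ne0$, then $GM_kA$ has a strictly positive density on $S^n$ for $n\ge k+2$ and vanishes on shorter words. By Lemma \ref{lem:dec},
\[
GM_kA=\sum_{\tau\in\mathcal T_k}w_\tau f_\tau,
\]
where $\mathcal T_k$ is countable, $w_\tau>0$, and each $f_\tau$ is a regular probability with compact support in some $S^n$. Complete each $f_\tau$ to a type by Lemma \ref{lem:approx}(b). Summing over all $k$, put
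\[
\Delta^u=\sum_\tau w_\tau\big(\Pi_\tau^u-\psi^2f_\tau\psi^2\big).
\]
Since $\sum_\tau w_\tau\le2$, the function $a=\sum_\tau w_\tau a_\tau$ satisfies
\begin{equation}\label{eq:delta}
|\Delta^u|\le a(u)\,\chi^2C\chi^2,\qquad\int_0^1a(u)\,du\le2\epsilon_0 .
\end{equation}
With all phases integrated over $(0,1)$, define
\begin{align*}
Y_{uv}&=AJ_{uv}G-ACG\\
&\quad+\sum_{j\ge1}\int A\psi^2\circ_{uu_1}\Delta^{u_1}\circ_{u_1u_2}\cdots\circ_{u_{j-1}u_j}\Delta^{u_j}\circ_{u_jv}\psi^2G\;du_1\cdots du_j,\\
\Gamma&=\sum_{j\ge1}\int MY_{u_0u_1}MY_{u_1u_2}M\cdots Y_{u_{j-1}u_j}M\;du_0\cdots du_j .
\end{align*}
By \eqref{eq:delta} and Lemma \ref{lem:approx}(a), the $j$th integral in $Y_{uv}$ is bounded in variation by
\[
(2\epsilon_0)^jK_0^{j+1}AC^{2j+1}G .
\]
Therefore \eqref{eq:norm}--\eqref{eq:eps} give $\|Y_{uv}\|\le2^{-12}$. The same bounds apply term by term when each $\Delta^u$ is expanded over types. For fixed types and phases the integrand is regular, so $Y_{uv}$ is regular. It has total mass zero, because $\Delta^u$ and $J_{uv}-C$ do. It follows that $\Gamma$ is regular, has total mass zero, and satisfies
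\begin{equation}\label{eq:gamma}
\|\Gamma\|\le\sum_{j\ge1}2\,(16^2\cdot2^{-12}\cdot2)^j=\frac27 .
\end{equation}

\emph{Step 3: the triangular system.} Every occurrence of $M_k$, or of a type in $\mathcal T_k$, in the expansion of $\Gamma$ belongs to a word of length greater than $k$. So $\Gamma_n$ depends only on the measures $M_k$, and the weighted types in $\mathcal T_k$, with $k<n$. We may therefore define recursively
\[
M_n=R_n-\Gamma_n,\qquad n=1,2,\dots,
\]
choosing $\mathcal T_n$ once $M_n$ is known. At stage $n$, we apply Step 2 to $M_1+\dots+M_{n-1}$ and the types already chosen. By \eqref{eq:gamma}, $M_n$ is regular and $R_n/2\le M_n\le2R_n$, so the recursion continues. The resulting $M$ satisfies the hypothesis of Step 2, and
\begin{equation}\label{eq:M}
M+\Gamma=R .
\end{equation}
As $\Gamma$ has total mass zero, $M$ is a probability. Since $M\le2R$, it has finite mean length. Hence $(w_\tau)$ is a probability with finite mean length, and
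\[
\Pi^u=\psi^2GMA\psi^2+\Delta^u .
\]

\emph{Step 4: identification of the law.} Define probabilities on $S^{\mathbb N}$ by
\begin{equation}\label{eq:zeta}
\zeta_u=\int MA\psi^2\circ_{uv}\nu_v\,dv,\qquad\bar\zeta=\int\zeta_u\,du .
\end{equation}
Then \eqref{eq:nu} becomes
\[
\nu_u=\psi^2G\zeta_u+\int\Delta^u\circ_{uv}\nu_v\,dv .
\]
Substitute this repeatedly in \eqref{eq:zeta}. After $j$ substitutions the remainder has total variation at most $\{2\epsilon_0\chi(S)^4\}^j$, which tends to zero. We obtain
\[
\zeta_u=\int M(ACG+Y_{uv})\,\zeta_v\,dv=MACG\,\bar\zeta+\int MY_{uv}\,\zeta_v\,dv .
\]
Iterate this identity in turn, with remainders of total variation at most $2^{-12j}$, and integrate over $u$. By \eqref{eq:M},
\[
\bar\zeta=(M+\Gamma)\,ACG\,\bar\zeta=RACG\,\bar\zeta .
\]
The measure $RACG$ is neutral, so $\bar\zeta=Q$ by \eqref{eq:unique}.

Finally, \eqref{eq:zeta} couples a sequence with law $\bar\zeta$ and a sequence with law $\int\nu_v\,dv$ so that they coincide after finitely many initial letters are removed from each. The Ces\`aro averages of a bounded function along the shifts of the two sequences then differ by a quantity that tends to zero almost surely. By bounded convergence, $\int\nu_v\,dv$ generates the same law $\mu$ as $Q$.
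\endpf

\subsection{Proof of Theorem \ref{thm:general}}

Take $(w_\tau)$ from Proposition \ref{prop:main}. A piece and the bridge after it, with all their driving variables, form a cycle. The cycles are i.i.d., and the time $n+4+U$ between their starts has a density and a finite mean. For such a regenerative process, a two-sided stationary version exists, and every delayed version, shifted by $t$, converges to it in total variation as $t\to\infty$ \citep[Chapter VI]{asmussen03}. We use the stationary version. Applying the convergence conditionally on the cycles that start before a fixed time shows that it is mixing.

The bursts after time $t$ are determined by the cycle in progress at time $t-1$ and the later ones. So the shifts of $\int\nu_u\,du$ converge to the law of the daily sequence of the stationary version. By Proposition \ref{prop:main}, this law is $\mu$.

Let $\sigma_t^2$ be the sum of the variance rates of all bursts. The sum is locally finite, and the open burst intervals cover $\RR$. By Section \ref{SEC-4.1}, $\sigma^2$ is continuous and strictly positive. It is an It\^o process in case (I) and infinitely differentiable in case (II).

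In case (II), let $X^J$ be the sum of the jumps, take an independent two-sided Brownian motion $B$, and put $dX_t=\sigma_t\,dB_t+dX_t^J$. A product of mixing flows is mixing, so this is the required model.

In case (I), let the increments of $X$ be the sums of the increments of the bursts. Use the filtration that contains all types and starting times from the outset, together with the history of the bursts up to time $t$. Given the types and starting times, the increments of $X$ on a bounded interval form a bounded continuous martingale. Different bursts are driven by independent Brownian motions. Hence $X$ is a continuous local martingale with $d\langle X\rangle_t=\sigma_t^2\,dt$. By L\'evy's characterization, $dB_t=\sigma_t^{-1}dX_t$ defines a Brownian motion. If $E|r_1|<\infty$, conditional Jensen's inequality gives $E|X_t-X_0|\le E|r_1|$ for $0\le t\le1$. All increments are then integrable by stationarity, and they are martingale increments.
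\endpf

\end{document}
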